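\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Stable Yet Unpredictable Switching from Networks of Unstable Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weak partial reset can turn a network of unstable attractors of pulse-coupled oscillators into a heteroclinic network. We determine the resulting noise-free switching for every odd number $N\ge5$ of identical, all-to-all coupled units with delay, in two open sets of parameters: one around a sigmoidal and one around a concave rise function. The numbers of firing rounds spent at successive saddles obey a rounding recurrence. In the sigmoidal case, and in the concave case if the reset strength $c$ is negative, their parities select the path. In these cases we prove, for almost every small $c$, that almost all nearby trajectories are both stable and unpredictable. A sufficiently small change of the initial state never alters the order of the spikes, yet no algorithm predicts the next saddle from the previous ones with a long-run success rate above $1/2+O(1/|\ln|c||)$. In the same cases, any prescribed infinite path is followed by an open set of initial states for a dense set of small $c$.
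\end{abstract}

\maketitle

Irregular motion in a deterministic system is usually traced to instability: the future is hard to predict because small differences between initial states grow. Systems with discontinuities show that the two properties can come apart. Coupled map lattices and networks of spiking neurons may evolve irregularly although nearby trajectories converge \cite{StableChaos}. In the finite systems studied in that work, however, such \emph{stable chaos} is a transient that ends on a periodic orbit.

Heteroclinic networks, i.e.\ saddle states joined by connecting orbits, are another source of complex sequences and have been proposed as a substrate for neural coding and computation \cite{Borresen,Neves}. Irregular switching among saddles is known to arise from spiralling or chaotic dynamics near the network \cite{Switching} and in the form of irregular cycling \cite{Cycling}. Restrictions on the paths that trajectories can follow are studied in \cite{Castro}, and Bick and Lohse \cite{Bick} have asked how many states can converge to a network aperiodically.

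Pulse-coupled oscillators with delay possess a singular counterpart of such networks. Its nodes are \emph{unstable attractors}, periodic orbits that have a basin of positive measure although almost all nearby states leave them \cite{Unstable}. For four oscillators, Kirst and Timme \cite{Kirst} showed that an arbitrarily weak partial reset converts two unstable attractors into a heteroclinic cycle. They reported the same transition in larger systems and suggested studying heteroclinic switching through its singular limit. If the network branches, however, the limiting system moves only when it is perturbed, and the perturbation picks the branch \cite{Neves}. What picks the branch on the heteroclinic side, where no perturbation is needed? Does the outcome resemble the random walk that random perturbations produce in the limit?

Here we answer both questions for two open families of homogeneous networks of any odd size $N\ge5$. We reduce the dynamics beyond the bifurcation to a recurrence that multiplies integers by large real numbers and rounds the result. If a multiplier of the saddles is negative, the parities of these integers steer the trajectory. Rounding erases small changes of the initial state, while multiplication reads out ever finer digits of the reset strength. For almost every weak reset, the switching is then stable, stays irregular forever, and has nearly the statistics of the random walk.

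We use the model of \cite{Kirst}. Unit $i$ has a phase $\phi_i$ with $d\phi_i/dt=1$ and a potential $u_i=U(\phi_i)$. The rise function $U:\mathbb R\to\mathbb R$ is smooth and onto, with $U'>0$, $U(0)=0$ and $U(1)=1$. When $u_i\ge1$, the unit fires and is reset,
\begin{equation}
u_i\mapsto c\,(u_i-1).
\end{equation}
After a delay $\tau>0$ its pulse raises the potential of every other unit by $\varepsilon>0$. All pulses arriving at one instant are added before the threshold is tested. A spike is \emph{spontaneous} if the unit drifts to the threshold and is thus reset to zero. It is \emph{triggered} if pulses lift the unit across the threshold, and we then call $u_i-1$ the \emph{overshoot}. In \cite{Kirst} the reset strength $c$ is non-negative. To see both sides of the bifurcation we also admit $c<0$, a reset slightly below zero.

Let $N=2m+1$ with $m\ge2$. A \emph{node} $A=(P|Q_1|\dots|Q_{m-1}|S)$ is an ordered partition of the units into $m$ pairs and a single unit $S$. From each of the $M=N!/2^m$ nodes we draw the two links
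\begin{equation}
(P|Q_1|\dots|Q_{m-1}|S)\longrightarrow(Q_1|\dots|Q_{m-1}|\{S,i\}|j),\qquad\{i,j\}=P.
\label{links}
\end{equation}
For $N=5$ this graph $\mathcal G$ is the 30-state network of \cite{Borresen,Neves}. It is strongly connected for all $m$. Indeed, the permutations that preserve the component of $(12|34|\dots|N)$ include the transposition $(12)$ and the shift $i\mapsto i+2 \bmod N$, which generate all permutations because $N$ is odd. So $\mathcal G$ is connected, and by symmetry each node has two incoming as well as two outgoing links. In the simple random walk on $\mathcal G$, each path with $\ell$ links therefore has frequency $2^{-\ell}/M$.

Initial states are phase vectors at a moment with no pulse in transit, and ``almost every'' refers to Lebesgue measure. The sequence of nodes that a trajectory visits is its \emph{itinerary}, and the trajectory is \emph{switching} if this sequence is infinite. We call a trajectory \emph{stable} if, for every $\omega>0$, all sufficiently close initial states produce their spikes in the same order for all times, with corresponding spike times differing by less than $\omega$.

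\medskip\noindent\textbf{Theorem.} \emph{For every odd $N\ge5$ there are two sets $\mathcal P_+$ and $\mathcal P_-$ of parameters $(U,\varepsilon,\tau)$, open with respect to changes of $\varepsilon$ and $\tau$ and $C^2$-small changes of $U$. The set $\mathcal P_+$ contains a concave rise function, and $\mathcal P_-$ contains a sigmoidal one (first convex, then concave). For each parameter in these sets there are $c_0,C>0$ with the following properties. For $|c|<c_0$ each node of $\mathcal G$ carries a periodic orbit, and trajectories starting in a neighborhood of these orbits behave as follows.}

\emph{(a) For $c=0$ the orbits are unstable attractors, and almost every state near one of them lands on one of its two successors. For $c\ne0$ they are saddles and every link is realized by heteroclinic orbits. Almost every trajectory then switches along a path of $\mathcal G$ while approaching this heteroclinic network. In $\mathcal P_+$ with $c>0$, every infinite itinerary eventually has period $N$.}

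\emph{In the remaining cases, $\mathcal P_-$ with $c\neq0$ and $\mathcal P_+$ with $c<0$, the following holds.}

\emph{(b) For almost every $c$, almost every trajectory is stable, and only countably many itineraries occur.}

\emph{(c) For almost every $c$, every switching trajectory traverses every finite path of $\mathcal G$ infinitely often. Any computable rule that guesses its next node from the previous nodes has upper long-run success rate at most $1/2+C/|\ln|c||$. The upper and lower frequencies of each path with $\ell$ links differ from $2^{-\ell}/M$ by at most $C/|\ln|c||$.}

\emph{(d) For every infinite path of $\mathcal G$ there is a dense set of $c$ for which a non-empty open set of initial states has this itinerary.}

\emph{(e) For $N=5$ and each admissible sign of $c$ there is a sequence $c_j\to0$ such that all infinite itineraries are eventually periodic at $c=c_j$ if $j$ is even, and none is if $j$ is odd.}
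\medskip

We first construct the parameter sets by an event-based analysis, then derive the recurrence, and finally study its dependence on $c$. Throughout, $C$ and the constants in $O(\cdot)$ may depend on $N,U,\varepsilon,\tau$ but not on $c$, and $c_0$ is decreased as needed.

Measure time in units of $\tau$ and rescale the potentials so that a pulse has size $E=800$. Let $\theta$ be the rescaled threshold and $V(t)$ the free potential a time $t$ after a reset to zero. The pair $(V,\theta)$ is equivalent to $(U,\varepsilon,\tau)$. In our two \emph{reference systems} the potential rises with the speeds $p,v,q,r,1$ on the five intervals separated by
\begin{equation}
u=30,\quad790,\quad1000,\quad2300+X,\qquad\text{where } X=(m-2)(2E+r).
\end{equation}
The threshold is $\theta=4E+\Theta+X$ with $\Theta=p+q+1+w$. We abbreviate $k=2p-q$, $\kappa=\max(p,q-p)$, $W_1=q-r$ and $W_2=p-1-W_1$, and choose the following values.
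\begin{center}
\begin{tabular}{c|ccccc|ccccc|ccc}
 & $p$ & $v$ & $q$ & $r$ & $w$ & $\Theta$ & $k$ & $\kappa$ & $W_1$ & $W_2$ & $V(2+W_2)$ & $V(2+W_1)$ & $V(2+w-p)$\\ \hline
$\mathcal P_+$ & 40 & 40 & 30 & 2 & 120 & 191 & 50 & 40 & 28 & 11 & 520 & 1006.5 & 1110.5\\
$\mathcal P_-$ & 10 & 760 & 22 & 17 & 20 & 53 & $-2$ & 12 & 5 & 4 & 834 & 856 & 966
\end{tabular}
\end{center}
We smooth the corners of $V$ by convolution with a narrow, even, non-negative kernel. This keeps the first function concave and the second sigmoidal, and it changes $V$ only where the potential is within distance one of a corner. The sets $\mathcal P_\pm$ will be small neighborhoods of these two systems.

A \emph{regular round} at the node $A$ is the spike sequence
\begin{equation}
P^*,\ Q_1,\ \dots,\ Q_{m-1},\ S.
\label{regular}
\end{equation}
A star marks spontaneous spikes. Each unstarred entry is triggered one time unit after the last spike of the preceding entry. The two spikes of $P$ are separated by a signed \emph{gap} $\delta$ with $|\delta|<1$. The round ends when its last pulse arrives, a time $m+1$ after the later spike of $P$. The state is then determined by $\delta$ and by the vector $z$ of the $N-2$ reset values of the triggered units. Let $G(\delta)$ be the signed difference of the times that the units of $P$ now need to drift to the threshold. This odd function depends on neither $c$ nor $z$.

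We claim the following for small $z$ and $c$ and parameters near a reference system. If $|G(\delta)|<1$, another regular round at $A$ follows, with gap $G(\delta)$. If $|G(\delta)|\ge1$, write $P=\{1,2\}$ with unit $1$ the next to fire. Then a \emph{switch} of three rounds follows,
\begin{equation}
\begin{aligned}
&1^*,\ 2,\ Q_1,\ \dots,\ Q_{m-1},\ S;\\
&1^*,\ 2^*,\ Q_1,\ \dots,\ Q_{m-1},\ \{S,1\};\\
&2^*,\ Q_1^*,\ Q_2,\ \dots,\ Q_{m-1},\ \{S,1\},\ 2.
\end{aligned}
\label{switch}
\end{equation}
After its first spike, the third round is a regular round at the successor \eqref{links} with $i=1$.

We verify the claim first for the reference systems with $c=0$ and $z=0$. We assume the stated spike times and check that each potential first reaches $\theta$ at the stated moment. With the exceptions treated separately below, a unit has speed $p$ from its reset to the first pulse it receives, speed $q$ until the second, speed $r$ after $2$ to $N-3$ pulses, and speed $1$ after $N-2$ or more. This rule is consistent with the values computed below. They keep these units between $800$ and $910$ after one pulse, under $2210+X$ up to $N-3$ pulses, and above $2400+X$ afterwards.

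Consider the spontaneous spikes. In a regular round the earlier unit of $P$ spends the times $1+|\delta|,1,m-2,1$ at the speeds $p,q,r,1$, and the later unit spends the times $1-|\delta|,1+|\delta|,m-2,1$. Both receive $N-1$ pulses. They end the round below $\theta$ by $w-p|\delta|$ and $w-(q-p)|\delta|$, respectively. Hence $G(\delta)=k\delta$. The next spike comes after a pause $s=w-\kappa|\delta|>0$, and the other unit follows after a time $d=\min(|k\delta|,1)$. It is triggered if $|k\delta|\ge1$, since it is then less than $50$ below $\theta$ when the pulse arrives.

At the end of the first round of \eqref{switch}, unit $1$ is $w-p$ below $\theta$. Unit $2$ has received $N-2$ pulses and drifted by $2p+(m-1)r$, so it is $E+w-W_2$ below $\theta$. The next pulse of unit $1$ leaves it $W_1$ below. Thus the second round starts with $s=w-p$ and $d=1+W_1$. At its end, unit $2$ is $w-W_2$ below $\theta$. The pair $Q_1$ has received $N-2$ pulses and drifted by $p+q+(m-2)r$, so it is $E+1+w$ below $\theta$. The next pulse of unit $2$ leaves it $W_2$ below, and it fires spontaneously.

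For a triggered spike we must check that the overshoot lies strictly between zero and the size of the last jump. A triggered pair receives $N-1$ pulses between two joint spikes. These spikes are $m+1+\lambda$ apart, where $\lambda=w$ if the later one belongs to the third round of \eqref{switch}, and $\lambda=s+d$ otherwise. In all cases $w-\kappa\le s\le w$ and $w-\kappa\le\lambda\le w+1$. One time unit at speed $p$, one at speed $q$ and the rest at speed $r$ give the overshoot $r(1+\lambda)-1-w$. There are two corrections. The pair $Q_1$ spends the last time $d$ at speed $1$, which gives $r(1+s)+d-1-w$. The newly formed pair $\{S,1\}$ drifts from $E+p$ for a time $w-W_2+1$ and crosses $u=1000$ to end above $1100$, which adds between $0$ and $200$. The overshoots of all pairs thus lie in $[41,323]$ for the concave system and in $[132,553]$ for the sigmoidal one, inside $(0,E)$.

The three remaining cases start with a long free drift and end with a jump of size $2E$. The unit $S$ drifts to $V(2+s)\in[900,1200]$, then spends a time $d+m-2$ at speed $r$ and a time $1$ at speed $1$, and receives $N-1$ pulses. Unit $1$ in the second round drifts to $V(2+W_1)$, spends a time $m-1$ at speed $r$, and receives $N-2$ pulses. Their overshoots are
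\begin{equation}
y_S=V(2+s)+rd+1-\Theta\in(700,1300),\qquad y_1=V(2+W_1)+r-E-\Theta=17.5\ \text{or}\ 20,
\end{equation}
where alternative values refer to the two rows of the table. Unit $2$ in the third round drifts to $V(2+W_2)$, spends a time $m-2$ at speed $r$ and a time $1$ at speed $r$ or $1$, and receives $N-1$ pulses. Its overshoot is $331$ or $782$. All these values lie in $(0,2E)$. We also note that $S$ and $1$ merge in the second round with overshoots that differ by
\begin{equation}
\Gamma=y_S-y_1=961\ \text{or}\ 996.
\label{Gamma}
\end{equation}

Apart from the alternative $|G(\delta)|<1$ or $|G(\delta)|\ge1$, all threshold conditions hold with margins that are uniform in $|\delta|\le1$. The claim therefore persists for nearby $(V,\theta)$, small $|c|$ and $|z|<z_0$, with some $z_0>0$. Reset values are $O(c)$, so the last condition reproduces itself. On $[0,1]$ the function $G$ is smooth and $C^2$-close to its linear reference form. From now on we write $k=G'(0)$. Up to a time shift, $(\delta,z)$ are coordinates for the initial states, and $|\delta|<1$, $|z|<z_0$ defines the neighborhood in the theorem.

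We next identify the saddles and their connections. In consecutive regular rounds, each reset value obeys its own equation $z\mapsto cY(z,|\delta|)$. The overshoot $Y$ is a smooth function determined by the position of the unit in \eqref{regular}, with $\partial_zY>0$. This map contracts by a factor $O(c)$. Its fixed point at $\delta=0$ gives the periodic orbit at $A$. The gap is linearized by the Koenigs function $\Lambda$, the limit of the normalized inverse iterates of the expanding map $|G|$:
\begin{equation}
\Lambda(|G(\delta)|)=|k|\,\Lambda(|\delta|),\qquad\Lambda(0)=0,\quad\Lambda(1)=1.
\end{equation}
It is smooth and $C^1$-close to the identity.

Every non-zero gap grows until a switch occurs, and its two signs lead to the two successors. For $c=0$ the switch ends with $\delta=0$ and $z=0$, exactly on the next periodic orbit. The orbits are then unstable attractors. For any small $c$ and $x\in[0,1)$, consider the backward sequence of gaps of sizes $\Lambda^{-1}(|k|^{x-j})$, $j\ge1$, together with the unique sequence of small reset values that it drives. This orbit $\mathcal H_x$ emanates from $A$. Its triggered pairs are exactly synchronous, because both members obey the same equation. It therefore has $\delta=0$ after the switch and converges to the successor of $A$. This gives the heteroclinic connections. The construction extends by continuity to $x=1$.

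For $c\ne0$, differences within pairs shrink but survive. Both units of a triggered pair receive the same input. Pulses preserve the difference of their potentials, a free drift multiplies an infinitesimal difference by the ratio of final to initial speed, and the reset multiplies it by $c$. The difference of the reset values of $Q_i$ is thus multiplied in each regular round by $ca_i$, where $a_i>0$ is a divided difference of $Y$. The same holds, with other positive factors, during a switch. In its third round the difference within $Q_1$ becomes the new gap, the unit with the higher potential firing first. By \eqref{Gamma}, new pairs start with a non-zero difference. Hence every initial state without an exactly synchronous pair switches forever.

In the reference systems all these positive factors equal one, because each drift of a pair stays within an interval of constant speed. The sole exception is the factor $r/q$ that a new pair acquires when it crosses $u=1000$. For $C^2$-close $V$, all factors are $C^1$-close to these constants. Let $a_i^*(c)$ be the value of $a_i$ on the periodic orbit and define
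\begin{equation}
\beta_i=-\log_{|k|}|c\,a_i^*(c)|,\qquad\beta=\beta_1=\frac{|\ln|c||}{\ln|k|}+O(1).
\end{equation}
On either side of $c=0$ we may use $\beta$ as a smooth parameter in place of $c$. We have $dc/d\beta=O(c)$, $|\beta_i-\beta|\le1$ and $0<d\beta_i/d\beta\le2$.

Number the stays at successive nodes by $n=0,1,\dots$, let $\delta_n$ be the first gap of stay $n$, and put
\begin{equation}
D_n=2-\log_{|k|}\Lambda(|\delta_n|),\qquad T_n=\lceil D_n\rceil,\qquad x_n=T_n-D_n .
\end{equation}
The stay consists of $T_n-2$ regular rounds, and its $j$-th last gap has size $\Lambda^{-1}(|k|^{x_n-j})$. Thus $T_n$ counts all rounds from the start of one stay to the start of the next. We now show that for $n\ge m-1$
\begin{equation}
D_{n+1}=\beta+\sum_{i=1}^{m-1}\beta_iT_{n+1-i}+F(\beta,x_n,\dots,x_{n+1-m})+e_n,\qquad|e_n|\le C\rho^{\min(T_n,\dots,T_{n+1-m})},
\label{rec}
\end{equation}
with a constant $\rho<1$. Moreover, set $\eta=50^{-m-1}$. If $\mathcal P_\pm$ and then $c_0$ are small enough,
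\begin{equation}
|F-\gamma|\le\eta\quad\text{and $F$ is $\eta$-Lipschitz in each argument.}
\label{flat}
\end{equation}
Here $\gamma=2-\log_{|k|}(\Gamma r/q)$ is evaluated in the reference system, so $\gamma\approx0.937$ or $\gamma\approx-7.588$.

To prove this, follow the pair that fires spontaneously in stay $n+1$. It is formed in the switch after stay $n+1-m$ and has position $Q_i$ in stay $n+1-i$. It undergoes one joint triggered reset when it is formed and $T_{n+1-i}$ further ones in position $Q_i$. Consequently $|\delta_{n+1}|$ equals $|c|^{1+\sum_iT_{n+1-i}}$ times the difference of overshoots at the merger times the positive factors described above. Extracting $|ca_1^*|\prod_i|ca_i^*|^{T_{n+1-i}}$ gives the first two terms of \eqref{rec}. What remains is a fixed number of factors from the switches, fixed powers of the $a_i^*$, and for each stay the product of $a_i/a_i^*$ over its rounds.

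Split each stay in the middle. In the second half of stay $l$, the gaps coincide with those of $\mathcal H_{x_l}$, and the reset values differ from those of $\mathcal H_{x_l}$ by $O(|k|^{-T_l/2})$, by contraction. The switch is Lipschitz in $z$ and passes this error on to the next stay, where it is contracted again. In the first half of that stay the gaps are $O(|k|^{-T_{l+1}/2})$, whereas they vanish on $\mathcal H_{x_l}$. We may therefore evaluate all remaining factors on the orbits $\mathcal H_{x_l}$ and extend the products to their infinite ends. We also replace $\Lambda(|\delta_{n+1}|)$ by $\Lambda'(0)|\delta_{n+1}|$. The logarithm changes by an error $e_n$ as in \eqref{rec}, for any fixed $\rho\in(|k|^{-1/2},1)$. The resulting expression defines $F$.

The orbits $\mathcal H_x$ approach the periodic orbits geometrically, together with their first derivatives in $c$ and $x$. So $F$ is a $C^1$ function of $c$ and the $x_l$, including at $c=0$. There all reset values vanish. The forward products are then equal to one, and the logarithms of the backward products are sums of a $C^1$-small function, vanishing at zero, over geometrically decreasing gaps. The other factors are $C^1$-close to their reference values, whose product is $\Gamma r/q$. Hence $F$ is $C^1$-close to $\gamma$ in the $x_l$ at $c=0$, and by continuity also for small $c$. Finally $\partial F/\partial\beta=O(c)$. This proves \eqref{rec} and \eqref{flat}.

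For small $c$, Eq.~\eqref{rec} gives $T_{n+1}\ge\beta T_n$. The errors $e_n$ thus decay faster than any exponential, and switching trajectories approach the orbits $\mathcal H_x$. The same bookkeeping yields the direction of each switch. When a pair is formed, the former single unit has the larger overshoot. Each joint triggered reset reverses the order of the two units if $c<0$, and each application of $G$ reverses it if $k<0$. For $n\ge m$, the former single unit therefore fires first in the switch after stay $n$ exactly if
\begin{equation}
(\operatorname{sign}k)^{T_n}\,(\operatorname{sign}c)^{1+T_{n-1}+\dots+T_{n+1-m}}=1.
\label{parity}
\end{equation}
For $k>0$ and $c>0$ this always holds. With suitable labels each switch is then the shift $i\mapsto i+2\bmod N$, which has order $N$. This completes (a). In the other cases the switch is decided, given the earlier $T_l$, by the parity of $T_n$ if $k<0$ and by that of $T_{n-1}$ if $k>0$.

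It remains to analyze \eqref{rec}. Fix the sign of $c$ and an interval $I=[b,b+1]$ of values of $\beta$, where $b$ is large because $c_0$ is small. A \emph{seed} is a block of integers $T_{1-m},\dots,T_0$ with $T_{1-m}\ge b^2$ and $T_{j+1}\ge bT_j$. A \emph{tail} is any real sequence $(D_n)_{n\ge1-m}$ whose ceilings start with a seed and which satisfies the equation in \eqref{rec} for $n\ge0$, with some $\beta\in I$ and $|e_n|\le\eta\,50^{-n}$. After dropping finitely many stays and renumbering, every switching trajectory gives a tail. It suffices that its seed is large enough. Write
\begin{equation}
B_n(\beta)=\beta+\gamma+\sum_{i=1}^{m-1}\beta_i(\beta)\,T_{n+1-i},
\end{equation}
regarded as a function of $\beta$ with the integers held fixed. Along any tail, for $n\ge0$,
\begin{equation}
bT_n\le T_{n+1}\le(b+3)T_n,\qquad T_n\le B_n'\le(1+3/b)T_n,\qquad|D_{n+1}-B_n(\beta)|\le2\eta.
\label{basic}
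\end{equation}

Compare two tails with the same seed and the same $T_1,\dots,T_n$, and denote differences between them by $\Delta$. For $0\le j\le n$,
\begin{equation}
|\Delta D_{j+1}-T_j\Delta\beta|\le\frac4b\,T_j|\Delta\beta|+50^{-j-1}.
\label{compare}
\end{equation}
This follows by induction. For $l\le j$ we have $|\Delta x_l|=|\Delta D_l|$. This is at most $50^{-l}$ if $l\le0$, and at most $2T_{l-1}|\Delta\beta|+50^{-l}$ if $l\ge1$. By \eqref{flat}, the terms $F$ and $e_j$ then contribute at most $T_j|\Delta\beta|/b+\eta\,50^{-j}(2+\sum_{i=0}^{m-1}50^i)$, and \eqref{basic} accounts for $B_j$. If both tails have $e_n\equiv0$ and the same initial values $D_{1-m},\dots,D_0$, the last term of \eqref{compare} is absent.

We now show that, for almost every $\beta$, all tails eventually keep away from the jumps of the ceiling function. The counting argument follows an idea of Erd\H{o}s \cite{Erdos}. Fix a seed. By \eqref{basic}, the values $T_1,\dots,T_n$ with $n\ge1$ confine $\beta$ to an interval of length $1.2/T_{n-1}$. This leaves at most $2b$ possibilities for $T_{n+1}$. There are thus $O((2b)^n)$ possible sequences $T_1,\dots,T_{n+1}$, with a constant depending on the seed. For each of them, consider the $\beta$ that admit a tail with $D_{n+1}$ within $4^{-n}$ of $T_{n+1}$ or $T_{n+1}-1$. By \eqref{compare} they lie in two intervals of length at most $6\cdot4^{-n}/T_n\le6\,(4b)^{-n}$. The total length is $O(2^{-n})$. By the Borel--Cantelli lemma, for almost every $\beta\in I$ and every seed there is an $n_0$ such that all tails with this $\beta$ and this seed satisfy
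\begin{equation}
\operatorname{dist}(D_{n+1},\mathbb Z)>4^{-n}\qquad(n\ge n_0).
\label{away}
\end{equation}
Fix such a $\beta$. By \eqref{compare} with $\Delta\beta=0$, two tails with the same seed and the same $T_1,\dots,T_{n_0}$ have the same $T_n$ forever, with $|\Delta x_n|\le50^{-n}$. By \eqref{parity}, each itinerary is then determined by finitely many integers and nodes, so there are only countably many.

To obtain stability, take a switching trajectory for which no $D_n$ is an integer. Every finite part of it depends continuously on the initial state. Nearby trajectories therefore share its early spike order, its seed and $T_1,\dots,T_{n_0}$, hence all $T_n$, hence the order of all spikes. The intervals between spikes in a stay are Lipschitz functions of the gaps $\Lambda^{-1}(|k|^{x_n-j})$. Those in the following switch agree with the intervals on $\mathcal H_{x_n}$ up to $O(\rho^{T_n})$. The whole stay and switch thus add at most $C(50^{-n}+\rho^{T_n})$ to the difference in spike times. This is summable, and the contribution of any finite number of stays tends to zero with the perturbation. The trajectory is stable.

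The excluded trajectories, which meet $|G(\delta)|=1$, form a null set. To see this, describe the state after each of the first two rounds of \eqref{switch} by the $N-1$ reset values of the triggered units. For $c\ne0$ every round is then piecewise a local diffeomorphism with a block-triangular Jacobian. Indeed, its spike times depend only on $\delta$ in a regular round and in the first round of \eqref{switch}, on the reset value $z_2$ in the second, and on the two reset values of $Q_1$ in the third. Every other reset value is mapped to its successor with non-zero derivative. The maps $\delta\mapsto G(\delta)$, $\delta\mapsto z_2$ and $z_2\mapsto z_1$ also have non-zero derivatives. In the third round, the reset values of $Q_1$ determine its two spike times diffeomorphically. These in turn determine $(\delta,z_2)$ diffeomorphically, because delaying both spikes raises the overshoot of unit $2$. Preimages of null sets are therefore null, which proves (b).

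For (c) we first reduce all tails to a countable family. Given a tail obeying \eqref{away}, take $n_1\ge n_0$. Replace $D_{n_1+1-m},\dots,D_{n_1}$ by rationals within $50^{-n_1}$ that have the same ceilings, and continue with $e_n=0$. The induction for \eqref{compare}, together with \eqref{away}, shows that no later $T_n$ changes. It is therefore enough to treat almost every $\beta$ for one error-free tail with fixed initial values.

Draw $\beta$ uniformly from $I$, and let $\mathbb E_n$ denote expectation given $T_1,\dots,T_n$. By \eqref{compare} and induction, these integers confine $\beta$ to an interval on which $D_{n+1}$ is increasing, with all difference quotients between $(1-4/b)T_n$ and $(1+4/b)T_n$. Let $L_n$ be the length of the image of this interval under $D_{n+1}$. We show that $L_n$ is rarely small, by a growth estimate of the kind used for billiards \cite{Chernov}. The integers cut the image into at most $L_n+2$ pieces. A piece of length $h>0$ has conditional probability at most $2h/L_n$ and gives $L_{n+1}\ge bh/2$. Hence
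\begin{equation}
\mathbb E_n[1/L_{n+1}]\le\frac8b\,(1+1/L_n),
\label{growth}
\end{equation}
and the expectations of $1/L_n$ are bounded.

We use the martingale strong law \cite{Hall}: if the variables $\xi_n$ are determined by $T_1,\dots,T_n$ and have bounded second moments, then the averages of $\xi_{n+1}-\mathbb E_n\xi_{n+1}$ tend to zero almost surely. Write $\langle\xi\rangle$ for the upper limit of the averages of $\xi_n$. From \eqref{growth}, Jensen's inequality and $\min(1,t)\le\sqrt t$ we get
\begin{equation}
\mathbb E_n[L_{n+1}^{-1/2}]\le3b^{-1/2}(1+L_n^{-1/2}),\qquad
\mathbb E_n[\min(1,1/L_{n+1})]\le8/b+3b^{-1/2}L_n^{-1/2}.
\end{equation}
Summing the first inequality over $n$ gives $\langle L^{-1/2}\rangle\le4b^{-1/2}$ almost surely. The second then gives
\begin{equation}
\langle\min(1,1/L)\rangle\le20/b.
\label{long}
\end{equation}

In an interval of length $L$, the points whose ceiling has a given parity have measure at most $(L+1)/2$. Any guess of the parity of $T_{n+1}$ from $T_1,\dots,T_n$ is therefore correct with conditional probability at most $1/2+O(1/b)+\min(1,1/L_n)$. By \eqref{long} and the strong law, its upper success rate is almost surely at most $1/2+O(1/b)$. Once a finite initial part of the itinerary is fixed, \eqref{parity} translates any rule for guessing the next node into such a guess. There are countably many initial parts and countably many computable rules. This proves the bound on prediction in (c).

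The bound on frequencies follows from it. Let $\nu$ be a limit of the empirical path frequencies along a subsequence of times. For given $\ell\ge0$, consider the rule that looks at the path $\pi$ formed by the last $\ell$ links and guesses the more frequent of its two continuations $\pi',\pi''$ under $\nu$. This rule is a finite table, so $\sum_\pi|\nu(\pi')-\nu(\pi'')|=O(1/b)$. Thus $\nu(\pi')=\nu(\pi)/2+O(1/b)$, uniformly in $\ell$. For $\ell=0$ this says that the node frequencies are stationary for the random walk up to $O(1/b)$. Since $\mathcal G$ is strongly connected, they equal $1/M+O(1/b)$. Induction on $\ell$ gives $\nu(\pi)=2^{-\ell}/M+O(1/b)$.

By \eqref{long} we also have $L_n\ge8$ infinitely often. At such a time, $D_{n+1}$ falls into a piece of length one and prescribed parity with conditional probability at least $1/4$, and then $L_{n+1}\ge8$ again. So any prescribed $\ell$ parities follow with conditional probability at least $4^{-\ell}$. A suitable word of bounded length leads from the current node to any given finite path and through it. By L\'evy's conditional Borel--Cantelli lemma \cite{Hall}, that path is almost surely traversed infinitely often. This completes (c).

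To prove (d), fix an infinite path and an interval $J\subset I$. Through \eqref{parity}, the path prescribes the parities of the $T_n$ from stay $m$ on, or from stay $m-1$ on if $k>0$. For the first $m$ stays choose a large seed compatible with these parities, with $T_{j+1}\ge b^2T_j$, and renumber as before. If the seed is large enough, $B_0(J)$ has length at least $3$. We construct nested closed intervals $J\supset J_0\supset J_1\supset\cdots$ and integers $T_{n+1}$ of the prescribed parities with
\begin{equation}
B_n(J_n)=[T_{n+1}-\tfrac23,\,T_{n+1}-\tfrac13].
\end{equation}
The construction can always be continued: $J_n$ has length at least $1/(6T_n)$, so $B_{n+1}(J_n)$ has length at least $b/6\ge3$. For the common point $\beta$ of the $J_n$, every tail with this seed has these $T_n$, by \eqref{basic}.

It remains to realize the seed. We choose in turn the initial gap and the initial differences within $Q_1,\dots,Q_{m-1}$. The gap determines the length of the first stay. The difference within $Q_i$ affects no spike time until this pair fires spontaneously. If the difference is $z_0/2$, the product formula above shows that the value $D$ of the corresponding stay is less than $b^2T-1$, where $T$ belongs to the preceding stay. As the difference tends to zero, $D$ tends continuously to infinity. So each of these $D$ can be given a non-integer value with the required ceiling. Exchanging the members of the initial pairs selects the first $m$ links without changing any $T_n$. All these conditions are open in the initial state, and (d) follows.

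Finally let $N=5$ and define $c_j$ by $\beta(c_j)=j/2$, for large $j$. For the sigmoidal reference system this means $|c_j|=2^{-j/2}$. Since $\gamma$ is more than $0.06$ away from all multiples of $1/2$, Eqs.~\eqref{rec} and \eqref{flat} eventually reduce to the exact recurrence
\begin{equation}
T_{n+1}=\big\lceil\tfrac j2\,(T_n+1)+\gamma\big\rceil .
\label{Mahler}
\end{equation}
By \eqref{parity}, the itinerary is eventually periodic exactly if the parities of the $T_n$ are. For even $j$ each parity determines the next, so this is the case. For odd $j$, suppose that the parities eventually have period $\ell$. Then the positive integers $T_{n+\ell}-T_n$ are multiplied by exactly $j/2$ at each step, which cannot go on forever. This proves (e) and completes the proof of the theorem.

In summary, for two open families of pulse-coupled networks we have determined the switching that emerges when a branching network of unstable attractors becomes heteroclinic. It is periodic if the expanding multiplier and the reset strength are both positive, and it is governed by arithmetic otherwise. In the latter case the singular limit proposed in \cite{Kirst} predicts the statistics correctly: outside a null set of reset strengths, the noise-free path frequencies tend to those of the random walk as $c\to0$. It does not predict the individual paths. For a dense set of $c$ an open set of states follows any chosen cycle forever, whereas for almost every $c$ no state does. Because the contracting multipliers change sign at $c=0$, both families have at least one such irregular side.

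These results give a form of stable chaos that never ends, with as few as five oscillators. They also give open sets of states that converge to a heteroclinic network along a single aperiodic path, cf.\ \cite{Bick}. Several ingredients have precedents. Connections that erase the memory of a passage appear as phase-resetting cycles in \cite{Sturman}. Open sets with prescribed itineraries are known from wandering domains near homoclinic tangencies, where they are obtained by specially chosen perturbations \cite{Wandering}. Equidistribution for almost every multiplier goes back to Koksma \cite{Koksma}, and \eqref{Mahler} is a recurrence of the type studied by Mahler and by Odlyzko and Wilf \cite{Mahler}.

The theorem has limits. It concerns neighborhoods of two explicit rise functions and says nothing about the logarithmic one simulated in \cite{Kirst}. Irregularity is measured per switch, while the stays lengthen geometrically. Stability refers to changes of the initial state, not to persistent noise or to changes of the parameters. Whether the path frequencies are exactly those of the random walk for almost every fixed $c$ remains open.

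\end{document}
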